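\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\ip}[2]{\big\langle #1,\, #2 \big\rangle}
\newcommand{\opn}[1]{|\!|\!|#1|\!|\!|_2}
\newcommand{\off}[1]{\|#1\|_{1,\textnormal{off}}}
\newcommand{\F}{{\textnormal{F}}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\tD}{\widetilde{\Delta}}
\newcommand{\tw}{\widetilde{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}

\title{A Short Proof of the Error Bounds\\ for the Trimmed Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Trimmed Graphical Lasso estimates a sparse Gaussian graphical model from data that contain outliers. Yang and Lozano bounded the error of each of its local optima. Their proof imports a local curvature bound, confines the error to the region where that bound is valid, and then makes a second pass to estimate the error. In this paper, we read the whole theorem off a single scalar inequality, which comes from the identity $U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}$ and holds for errors of any size. The proof is self-contained, needs no additional assumptions, and improves the $\ell_1$ bound by a factor of at least four.
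\end{abstract}

\section{Introduction}

In a Gaussian graphical model, the zeros of the concentration matrix record which pairs of variables are conditionally independent. When variables outnumber observations, this matrix is commonly estimated by the Graphical Lasso, which adds an $\ell_1$ penalty to the negative log-likelihood \cite{YuanLin,FHT}. A few outliers can ruin such an estimate. Yang and Lozano \cite{YL} therefore introduced the \emph{Trimmed Graphical Lasso}, which also optimizes over the observations to be retained. The resulting program is not convex, but their main theorem bounds the Frobenius and $\ell_1$ errors of its local optima.

Their proof follows Loh and Wainwright \cite{LW} and has three stages. First, a quadratic curvature bound for the log-determinant on the unit Frobenius ball is quoted from \cite{LW}. Second, a separate lemma places the error in this ball, by shrinking it to the unit sphere, comparing gradients through convexity, and bounding the noise. Third, the noise is bounded again to obtain the rates. The later theory of Yang, Lozano and Aravkin \cite{YLA} covers general trimmed estimators. It takes restricted strong convexity as a hypothesis, which must then be verified for the log-determinant. Local curvature combined with a shrunken error is also the route taken for the untrimmed estimator in \cite{JvdG,Koike}, and recently for robust latent variable models in \cite{PS}.

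In this paper, we use an exact formula for the curvature term in place of a local approximation. Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \cite{YL}, including the curvature bound, in one pass. No Hessian, mean value theorem, subgradient or rescaling of the error is needed. The first stage above becomes a matrix identity, and the second becomes a one-line comparison of two numbers.
\item The same argument gives the best possible curvature parameter, a smaller $\ell_1$ bound that includes the diagonal, and a guarantee for the estimator without its side constraint.
\end{itemize}

\section{Problem Setup and the Trimmed Estimator}

{\bf Notation.} We write $\langle U,V\rangle=\tr(UV^\top)$. The norms $\|U\|_1$ and $\|U\|_\infty$ are entrywise, $\off{U}=\sum_{i\ne j}|U_{ij}|$, $\|U\|_\F$ is the Frobenius norm, and $\opn{U}$ is the spectral norm. The set of symmetric positive definite $p\times p$ matrices is $\Omega$.

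\medskip\noindent
{\bf Setup.} The observations $X^{(1)},\dots,X^{(n)}\in\mathbb{R}^p$ are split, in an unknown way, into a good set $G$ drawn from $N(0,\Sigma^*)$ and a bad set $B$ of arbitrary vectors. The target is $\Theta^*=(\Sigma^*)^{-1}\in\Omega$, and we put
\[
M:=\opn{\Theta^*}.
\]
We label conditions as in \cite{YL}.
\begin{description}
\item[(C-1)] At most $k$ off-diagonal entries of $\Theta^*$ are nonzero.
\end{description}
Everything below is deterministic. Condition (C-2) of \cite{YL}, on the proportion of good samples, will not be needed.

\subsection{Trimmed Graphical Lasso}

Fix a number $h$ of observations to retain, and for $w\in\mathbb{R}^n$ let $S(w):=\frac1h\sum_{i=1}^n w_iX^{(i)}(X^{(i)})^\top$. The estimator of \cite{YL} is defined by the program
\begin{equation}\label{eq:tgl}
\begin{aligned}
\minimize_{\Theta\in\Omega,\ w}\quad & \ip{\Theta}{S(w)}-\log\det\Theta+\lambda\off{\Theta}\\
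\text{s.t.}\quad & w\in[0,1]^n,\quad \mathbf{1}^\top w=h,\quad \|\Theta\|_1\le R .
\end{aligned}
\end{equation}
As in \cite{YL}, we assume throughout that $\lambda>0$ and $R\ge\|\Theta^*\|_1$, so that $\Theta^*$ is feasible.

\section{Statistical Guarantees for Local Optima}

Let $(\tT,\tw)$ be a local minimum of \eqref{eq:tgl}, with error $\tD:=\tT-\Theta^*$. Define $w^*_i:=\tw_i$ for $i\in G$ and $w^*_i:=0$ for $i\in B$. The bounds are expressed through a curvature parameter $\kappa>0$, denoted $\kappa_l$ in \cite{YL}.
\begin{description}
\item[(C-3)] {\bf (Restricted strong convexity)} Whenever $\Theta\in\Omega$ and $\Delta:=\Theta-\Theta^*$ has $\|\Delta\|_\F\le1$,
\[
\ip{\Sigma^*-\Theta^{-1}}{\Delta}\ge\kappa\|\Delta\|_\F^2 .
\]
\end{description}
The value used in \cite{YL} is $\kappa=(M+1)^{-2}$. The next lemma removes the restriction on $\Delta$ and identifies all admissible values.

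\begin{lemma}\label{lem}
For every $\Theta\in\Omega$, with $\Delta:=\Theta-\Theta^*$,
\begin{equation}\label{eq:curv}
\ip{\Sigma^*-\Theta^{-1}}{\Delta}\ \ge\ \frac{\|\Delta\|_\F^2}{M(M+\|\Delta\|_\F)} .
\end{equation}
Moreover, \textnormal{(C-3)} holds if and only if $\kappa\le\frac{1}{M(M+1)}$.
\end{lemma}

We prove \eqref{eq:curv} directly, but the inequality is not new. It also follows from the gradient inequality for self-concordant functions \cite[Theorem 4.1.7]{Nesterov}, and self-concordance has been used to localize $M$-estimators in \cite{Bach,OB}. The left side of \eqref{eq:curv} is a multiple of the symmetrized Stein loss. Soloff, Guntuboyina and Jordan \cite{SGJ} bound this loss through first-order optimality for a sign-constrained estimator, and note that it is equivalent to the squared Frobenius error when the spectra are bounded.

The remaining condition limits the effect of the outliers that survive trimming.
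\begin{description}
\item[(C-4)] For some $\tau_1,\tau_2\ge0$, which may depend on $n$ and $p$,
\[
\big|\ip{S(\tw)-S(w^*)}{\tD}\big|\le\tau_1\|\tD\|_\F+\tau_2\|\tD\|_1 .
\]
\end{description}
We can now state Theorem 1 of \cite{YL}, with a sharper second conclusion.

\begin{theorem}\label{thm}
Assume \textnormal{(C-1)} and \textnormal{(C-3)}, and let $(\tT,\tw)$ be any local minimum of \eqref{eq:tgl} that satisfies \textnormal{(C-4)}. If
\begin{equation}\label{eq:lambda}
4\max\big\{\|S(w^*)-\Sigma^*\|_\infty,\ \tau_2\big\}\ \le\ \lambda\ \le\ \frac{\kappa-\tau_1}{3R},
\end{equation}
then
\begin{align}
\|\tT-\Theta^*\|_\F&\le\frac1\kappa\Big(\frac{3\lambda\sqrt{k+p}}{2}+\tau_1\Big),\label{eq:F}\\
\|\tT-\Theta^*\|_1&\le\frac{1}{2\lambda\kappa}\Big(2\lambda\sqrt{k+p}+\tau_1\Big)^2.\label{eq:one}
\end{align}
In particular, $\off{\tT-\Theta^*}\le\frac{2}{\lambda\kappa}\big(3\lambda\sqrt{k+p}+\tau_1\big)^2$.
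\end{theorem}

The bound \eqref{eq:F} and the last assertion are exactly the two conclusions stated in \cite{YL}. All proofs are in the Appendix. They retain two ideas from earlier work: splitting the error along the true support, which is standard for $\ell_1$ penalties \cite{NRWY}, and using the radius $R$ to exclude large errors at a stationary point \cite{LW,YL}.

The upper bound on $\lambda$ enters in only one line of the proof, and it cannot simply be dropped. To see this, take $n=h=p=1$, $k=0$, $\Theta^*=1$, one good observation whose square is $\varepsilon\in(0,1)$, $\lambda=4$ and $R=1/\varepsilon$. All other hypotheses hold with $\kappa=1/2$ and $\tau_1=\tau_2=0$, yet $\tT=1/\varepsilon$ is unbounded as $\varepsilon\to0$.

\paragraph{When the Side Constraint Is Absent.}
The algorithm of \cite{YL} does not explicitly enforce $\|\Theta\|_1\le R$. Since \eqref{eq:curv} is global, our argument covers this case too, under a smallness condition of the kind used for the untrimmed estimator (see e.g.\ \cite[Proposition A.1]{STLZ}).

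\begin{corollary}\label{cor}
Allow $R=\infty$ in \eqref{eq:tgl}. Assume \textnormal{(C-1)}, and let $(\tT,\tw)$ be any local minimum that satisfies \textnormal{(C-4)} and the lower bound in \eqref{eq:lambda}. If $a:=\frac32\lambda\sqrt{k+p}+\tau_1<1/M$, then
\[
\|\tT-\Theta^*\|_\F\le\frac{M^2a}{1-Ma}.
\]
\end{corollary}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem}}

Let $N:=(\Theta^*)^{-1/2}\Delta\,\Theta^{-1/2}$. Since $\Sigma^*-\Theta^{-1}=\Sigma^*\Delta\,\Theta^{-1}$,
\[
\ip{\Sigma^*-\Theta^{-1}}{\Delta}=\tr\big(\Sigma^*\Delta\,\Theta^{-1}\Delta\big)=\|N\|_\F^2 .
\]
Now \eqref{eq:curv} follows from
\[
\|\Delta\|_\F^2=\big\|(\Theta^*)^{1/2}N\,\Theta^{1/2}\big\|_\F^2\le M\,\opn{\Theta}\,\|N\|_\F^2\le M\big(M+\|\Delta\|_\F\big)\|N\|_\F^2 .
\]
In particular, (C-3) holds for $\kappa\le\frac1{M(M+1)}$. No larger value works: if $\Delta=vv^\top$ for a unit vector $v$ with $\Theta^*v=Mv$, then $\|\Delta\|_\F=1$ and the left side of \eqref{eq:curv} is $\frac1M-\frac1{M+1}=\frac1{M(M+1)}$. \qed

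\section{Proof of Theorem \ref{thm}}

Let $T$ be the support of $\Theta^*$. It contains the diagonal and has at most $k+p$ elements. Put
\[
r:=\|\tD\|_\F,\qquad x:=\sum_{(i,j)\in T}|\tD_{ij}|,\qquad y:=\sum_{(i,j)\notin T}|\tD_{ij}| .
\]
Then $x\le 2R$ by feasibility, and $x\le\sqrt{k+p}\;r$ by Cauchy--Schwarz.

Keep $\tw$ fixed and move from $\tT$ to the feasible point $\tT-t\tD$, where $0<t<1$. Entries outside $T$ are multiplied by $1-t$, and entries in $T$ move by $tx$ in total, so the penalty increases by at most $t\lambda(x-y)$. The smooth part of the objective has gradient $S(\tw)-\tT^{-1}$ at $\tT$. Letting $t\downarrow0$, local minimality gives
\[
\ip{S(\tw)-\tT^{-1}}{\tD}\le\lambda(x-y).
\]
By H\"older's inequality, (C-4) and the lower bound on $\lambda$,
\[
\ip{\Sigma^*-S(\tw)}{\tD}=\ip{\Sigma^*-S(w^*)}{\tD}+\ip{S(w^*)-S(\tw)}{\tD}\le\tau_1r+\frac\lambda2(x+y).
\]
Adding these two inequalities and applying \eqref{eq:curv}, we obtain
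\begin{equation}\label{eq:key}
\boxed{\ \frac{r^2}{M(M+r)}\ \le\ \tau_1r+\frac\lambda2(3x-y).\ }
\end{equation}

Since $\kappa\le\frac1{M(M+1)}$, the left side is at least $\kappa\min\{r,r^2\}$. If $r>1$, the right side would be at most $\tau_1r+3\lambda R<(\tau_1+3\lambda R)r\le\kappa r$, which is impossible. Hence $r\le1$, and
\[
\kappa r^2+\frac\lambda2\,y\ \le\ \tau_1r+\frac{3\lambda}2\,x\ \le\ \Big(\frac{3\lambda\sqrt{k+p}}2+\tau_1\Big)r .
\]
Dropping the term in $y$ gives \eqref{eq:F}. Adding $\frac\lambda2x\le\frac\lambda2\sqrt{k+p}\;r$ instead, and maximizing over $r$, gives
\[
\frac\lambda2\|\tD\|_1\ \le\ \big(2\lambda\sqrt{k+p}+\tau_1\big)r-\kappa r^2\ \le\ \frac{\big(2\lambda\sqrt{k+p}+\tau_1\big)^2}{4\kappa},
\]
which is \eqref{eq:one}. \qed

\paragraph{Remark.} Condition (C-3) does not mention $R$, here or in \cite{YL}. The theorem remains true if (C-3) is imposed only on matrices with $\|\Theta\|_1\le R$, because the proof needs only $\langle\Sigma^*-\tT^{-1},\tD\rangle\ge\kappa\min\{r,r^2\}$. For $r\le1$ this is then the assumption. For $r>1$, this variant uses the rescaling of \cite{LW}. The matrix $\Theta=\Theta^*+\tD/r$ is feasible, so $\langle\Sigma^*-\Theta^{-1},\tD\rangle\ge\kappa r$, and one adds $\langle\Theta^{-1}-\tT^{-1},\tD\rangle=(1-\frac1r)\|\Theta^{-1/2}\tD\,\tT^{-1/2}\|_\F^2\ge0$.

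\section{Proof of Corollary \ref{cor}}

The derivation of \eqref{eq:key} used neither the finiteness of $R$ nor the upper bound on $\lambda$. The right side of \eqref{eq:key} is at most $ar$, so $r\le Ma(M+r)$. Since $Ma<1$, solving for $r$ gives the claim. \qed

\end{document}
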